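# Oracle Properties and Second-Order Efficiency for Partial Spline Models in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study partial spline models with $n$ observations and $d$ linear covariates, of which $q$ are relevant. Cheng, Zhang and Shang proved oracle properties for the partial spline with an adaptive LASSO penalty when $d=o(n^{1/3})$, with a nonparametric rate that deteriorates as $q$ grows. We first determine the minimax risk for the linear coefficients up to and including its second-order term. The result holds whenever the residual degrees of freedom diverge, and it requires only that the design have full rank and exchangeable rows. We then show that the adaptive LASSO estimator with weight exponent $\gamma$ can be tuned to have the oracle properties if and only if $q\log^{1+\gamma}(d-q+2)=o\{(n-d)^\gamma\}$. This equivalence concerns coefficients of constant order. It covers bounded designs with normal errors and $d\log d=o(n)$, and Gaussian designs with $d/n\to1$. The nonparametric component keeps its one-dimensional rate throughout. Finally, when $q\log(ed/q)$ is at most a small multiple of $n$, a refitted estimator selects the true model and attains the second-order minimax risk.

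**Short title: Second-Order Partial Spline**

## 1. Introduction

### 1.1 Background

A partial spline model adds a smooth function of one covariate to a linear regression:
$$y_i=x_i'\beta_0+f_0(t_i)+\epsilon_i,\qquad i=1,\dots,n.\tag{1}$$
Here $x_i\in\mathbb R^d$, and $f_0$ lies in the Sobolev space $W_m[0,1]$ for a fixed integer $m\ge1$. The knots satisfy $\int_0^{t_i}u=i/n$ for a fixed continuous, strictly positive density $u$ on $[0,1]$. The distribution of $x_i$ does not depend on $i$. We identify a function with its vector of values at the knots. The partial spline estimator minimizes
$$n^{-1}\|y-X\beta-f\|^2+\lambda_1J_f^2,\qquad J_f^2=\int_0^1(f^{(m)})^2;\tag{2}$$
see Wahba (1990). For fixed $d$, Heckman (1986) proved asymptotic normality of the estimated coefficients.

Many smoothers share the same first-order behavior, so second-order terms are needed to compare them. Linton (1995) derived such expansions. Golubev and Härdle (2000, 2002) showed, for fixed $d$, that the second-order term of the minimax risk is given by the bound of Pinsker (1980).

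### 1.2 Selection and Efficiency in High Dimensions

Suppose that $\beta_0$ has $q$ nonzero coordinates. Cheng, Zhang and Shang (2015) added the adaptive LASSO penalty of Zou (2006) to (2), and called the resulting estimator PSA. For $d=o(n^{1/3})$, their Theorems 2 and 3 and Corollary 1 give sparsity, asymptotic normality and
$$\|\hat\beta-\beta_0\|=O_P(\sqrt{d/n}),\qquad \|\hat f-f_0\|_n=O_P\big(\sqrt{d/n}\vee q\,n^{-m/(2m+1)}\big).\tag{3}$$
Oracle results for the SCAD penalty appear in Xie and Huang (2009) and Ni et al. (2009). In the linear model, Zou and Zhang (2009) allowed $d=n^a$ for any $a<1$ by taking a large weight exponent.

Later work allows $d>n$. Müller and van de Geer (2015) and Yu et al. (2019) obtained squared errors of order $q\log d/n$ for $\beta_0$ and $n^{-2m/(2m+1)}+q\log d/n$ for $f_0$, under conditions that entail $q=O(\sqrt{n/\log d})$. Zhu (2017) gave nonasymptotic bounds for a two-step method. Gregory et al. (2021) obtained first-order oracle equivalence for one component of a sufficiently sparse additive model. These papers permit dependence between the linear and nonlinear covariates. They concern rates and first-order limits, and do not cover $q$ proportional to $n$.

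We work in the setting of Cheng, Zhang and Shang and prove three results.

(i) We find the second-order minimax risk for any number $p$ of covariates with $n-p\to\infty$, without moment or eigenvalue conditions on the design. This extends the fixed-dimensional bound of Golubev and Härdle to essentially every dimension.

(ii) We replace the condition $d=o(n^{1/3})$ for PSA by a necessary and sufficient condition, and improve the rates in (3) to $\sqrt{q/n}$ and $n^{-m/(2m+1)}$.

(iii) We obtain selection consistency, the optimal nonparametric rate and second-order efficiency together when $q\log(ed/q)\le c_0n$.

The proofs use the invariance of the design under permutations of its rows. A Poincaré inequality on the symmetric group shows that projecting out the covariates acts on centered smooth functions almost as a multiple of an isometry.

Throughout, $d$, $q$ and $\beta_0$ may depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|g\|_n^2=\|g\|^2/n$. A bar denotes an average over observations, and a subscript $c$ denotes centering by that average. Section 2 defines the estimators and Section 3 states the results. Computation, open questions and proofs follow in Sections 4, 5 and 6.

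## 2. Method

Let $I-W$ be the smoothing spline matrix with parameter $\lambda_1$, so that $0\preceq W\preceq I$. Let $\tilde\beta$ be the estimate from (2). Fix $\gamma>0$ and put $w_j=|\tilde\beta_j|^{-\gamma}$. The estimate $\hat\beta_{PSA}$ minimizes
$$(y-X\beta)'W(y-X\beta)+n\lambda_2\sum_jw_j|\beta_j|,\tag{4}$$
where an infinite weight forces $\beta_j=0$. The estimate $\hat f_{PSA}$ is the smoothing spline fitted to $y-X\hat\beta_{PSA}$.

For second-order efficiency we allow a more general roughness penalty. Let $\phi_0=1,\phi_1,\dots,\phi_{n-1}$ be the natural spline basis of Demmler and Reinsch (1975). It is orthonormal for $\|\cdot\|_n$ and diagonalizes $J^2$, with eigenvalues $0=\rho_0=\dots=\rho_{m-1}<\rho_m\le\cdots\le\rho_{n-1}$. Put $\Phi=(\phi_1,\dots,\phi_{n-1})$. Sums over $k$ run from $1$ to $n-1$ unless indicated otherwise. At the knots, $f_0=\bar f_0\mathbf 1+\Phi\theta$, and $\sum_k\rho_k\theta_k^2\le J_{f_0}^2$.

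Let $Z$ consist of $p$ columns of $X$, with $(\mathbf 1,Z)$ of full column rank. Let $M$ be the projection onto the orthogonal complement of these $p+1$ columns, and put
$$N=n-p-1,\qquad \Sigma=\Phi'M\Phi/N,\qquad \Xi=\Sigma-I.$$
Given nonrandom weights $\alpha_k\in[0,1]$, set $A=\operatorname{diag}(\alpha_k)$. The *weighted fit* $(\hat\mu,\hat\beta,\hat\theta)$ minimizes
$$N^{-1}\|y-\mu\mathbf 1-Z\beta-\Phi\vartheta\|^2+\sum_k(\alpha_k^{-1}-1)\vartheta_k^2,\tag{5}$$
with $\vartheta_k=0$ when $\alpha_k=0$. We put $\hat f=\hat\mu+\sum_k\hat\theta_k\phi_k$. To control moments, we impose $\vartheta=0$ outside the observable event
$$\Omega=\{\|A^{1/2}\Xi A^{1/2}\|\le1/2\}.$$
On $\Omega$, the weights $\alpha_k=(1+\lambda\rho_k)^{-1}$ with $\lambda=n\lambda_1/N$ give the partial spline based on $Z$.

The *Pinsker fit* uses the weights of Pinsker (1980) and Speckman (1985) at sample size $N$. For a radius $L$ and error variance $\sigma^2$, these are
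$$\alpha_k^*=(1-\sqrt{\lambda_*\rho_k})_+,\qquad\text{where}\quad \frac{\sigma^2}{N}\sum_{k\ge m}\rho_k\{(\lambda_*\rho_k)^{-1/2}-1\}_+=L^2.\tag{6}$$
The associated Pinsker risk is $\mathcal R_N^*=\sigma^2N^{-1}\sum_k\alpha_k^*$. Both $\lambda_*$ and $\mathcal R_N^*$ are of exact order $N^{-2m/(2m+1)}$.

When $d$ may exceed $n$, we use the familiar device of thresholding the LASSO and refitting (van de Geer et al., 2011). The constants below are specified in Section 3.3. Let $s\le d$ be the largest integer with $s\log(ed/s)\le c_0n$, and let $\check\beta$ minimize
$$n^{-1}\|y_c-X_c\beta\|^2+\eta_0s^{-1/2}\|\beta\|_1,\qquad \eta_0=c_1b_0/21.$$
Put $\hat S=\{j:|\check\beta_j|>b_0/2\}$. The refitted partial spline (PSR) is the Pinsker fit with $Z=X_{\hat S}$, with its linear coefficients truncated to $[-2b_1,2b_1]$ and all other coefficients set to zero. If that fit is undefined, PSR returns zero.

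## 3. Statistical Theory

Two conditions are in force throughout.

**R1.** The errors are i.i.d. from a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of $X$.

**R2.** $f_0\in\mathcal F(L)=\{f\in W_m:\|f-\bar f\|_n^2+J_f^2\le L^2\}$ for a fixed $L>0$.

Every fixed function in $W_m$ satisfies R2 for some $L$.

### 3.1 Asymptotic Results for a Given Set of Covariates

Suppose that $y=Z\beta_0+f_0+\epsilon$, that the rows of $Z$ are exchangeable, and that $(\mathbf 1,Z)$ has full column rank almost surely. For a nonzero $g\in\mathbb R^p$, put $s_g^2=g'(Z_c'Z_c)^{-1}g$. Limits in this subsection are taken as $N\to\infty$. They are uniform in $n$, $p$, the law of $Z$, $g$, $\beta_0$ and $f_0\in\mathcal F(L)$.

**Theorem 1.** *Let $\lambda\asymp N^{-2m/(2m+1)}$ and*
$$(1-\sqrt{\lambda\rho_k})_+\le\alpha_k\le(1+\lambda\rho_k)^{-1}.\tag{7}$$
*Put $\mathcal R=\sum_k(1-\alpha_k)^2\theta_k^2+\sigma^2N^{-1}\sum_k\alpha_k^2$. Then $\mathcal R=O(N^{-2m/(2m+1)})$, and the weighted fit satisfies*
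$$E\frac{\{g'(\hat\beta-\beta_0)\}^2}{s_g^2}=\sigma^2+\mathcal R+o(N^{-2m/(2m+1)}),\tag{8}$$
$$E\|\hat\theta-\theta\|^2=\mathcal R+o(N^{-2m/(2m+1)}),\qquad EJ_{\hat f}^2=O(1).\tag{9}$$

**Theorem 2.** *If the errors are normal, then*
$$\inf_{\hat\psi}\ \sup_{\beta_0\in\mathbb R^p,\ f_0\in\mathcal F(L)}E\frac{(\hat\psi-g'\beta_0)^2}{s_g^2}=\sigma^2+\{1+o(1)\}\mathcal R_N^*,$$
*where the infimum is over all estimators. The Pinsker fit attains this value simultaneously for all $g$. Its upper bound does not require normality.*

*Remark.* If $f_0$ were known up to an additive constant, the minimax value would be $\sigma^2$. Thus $\mathcal R_N^*$ is asymptotically the entire cost of the unknown function.

By uniformity, both theorems also hold conditionally on the unordered collection of rows of $Z$, and $g$ may depend on that collection. In particular, $g=\bar z$ controls the last term in the identity
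$$\|\hat f-f_0\|_n^2=\|\hat\theta-\theta\|^2+\{\bar\epsilon-\bar z'(\hat\beta-\beta_0)\}^2.\tag{10}$$

### 3.2 Asymptotic Results for PSA with Diverging $d$

Write $\beta_0=(\beta_1',0')'$ and $X=(X_1,X_2)$, where $\beta_1$ contains the $q\ge1$ nonzero coefficients. Let the $x_i$ be i.i.d. with mean zero and covariance $R$, whose eigenvalues lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$. We consider two alternative conditions.

**D1.** The entries $x_{ij}$ are uniformly bounded, the errors are sub-exponential, and $d\log d=o(n)$.

**D2.** The $x_i$ are Gaussian, $(n-d)/\log n\to\infty$, and $\limsup q/n<1$.

The distributional assumptions in D1 are those of Cheng, Zhang and Shang, with their compactness assumption read coordinatewise. Define
$$B_n=\sum_{j\le q}|\beta_{0j}|^{-2\gamma},\qquad \ell=\log(d-q+2).$$

#### 3.2.1 Convergence Rates and Oracle Properties

An estimator has the *oracle properties* if it satisfies the following.

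(a) *Sparsity:* its support is $\{1,\dots,q\}$ with probability tending to one.

(b) *Asymptotic normality:* for all nonrandom $l\times q$ matrices $G_n$ with $l$ fixed and $G_nG_n'\to G$,
$$\sqrt{n-q}\;G_nR_{11}^{1/2}(\hat\beta_1-\beta_1)\xrightarrow{d}N(0,\sigma^2G).$$

For $q=o(n)$ this is the usual definition. The factor $n-q$ accounts for the known variance inflation of least squares with many regressors; see, for example, Cattaneo et al. (2018). Let $(\beta^o,f^o)$ denote the partial spline based on $X_1$ alone.

**Theorem 3.** *Assume D1 or D2. Let $\lambda_1\asymp n^{-2m/(2m+1)}$ and*
$$n\lambda_2^2B_n\to0,\qquad n\lambda_2^2(n-d)^\gamma/\ell^{1+\gamma}\to\infty.\tag{11}$$
*Then the minimizer of (4) is unique with probability tending to one, and:*

1. $\|\hat\beta_{PSA}-\beta_0\|=O_P(\sqrt{q/n})$;
2. $\|\hat f_{PSA}-f_0\|_n=O_P(n^{-m/(2m+1)})$ *and* $J_{\hat f_{PSA}}=O_P(1)$;
3. $\hat\beta_{PSA}$ *has the oracle properties;*
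4. $\|\hat\beta_{PSA,1}-\beta^o\|+\|\hat f_{PSA}-f^o\|_n=o_P(n^{-1/2})$.

The nonparametric rate contains no term in $d$ or $q$. It is the minimax rate for the problem in which $\beta_0$ is known.

#### 3.2.2 Sharpness of the Dimension Condition

A sequence $\lambda_2$ satisfying (11) exists exactly when
$$B_n\ell^{1+\gamma}=o\{(n-d)^\gamma\}.\tag{12}$$
The next theorem shows that no rule for choosing $\lambda_2$ can weaken this requirement.

**Theorem 4.** *Assume D2, or D1 with normal errors. Let $1\le q<d$, $\lambda_1\asymp n^{-2m/(2m+1)}$, and $(n-d)\min_{j\le q}\beta_{0j}^2/\log(q+1)\to\infty$. If PSA has the oracle properties for some $\lambda_2\ge0$, possibly depending on the data, then (12) holds.*

For the coefficients considered by Cheng, Zhang and Shang, $B_n\asymp q$ and the signal condition of Theorem 4 is automatic. This gives the following.

**Corollary 1.** *Assume D1 or D2, $\lambda_1\asymp n^{-2m/(2m+1)}$, and $b_0\le|\beta_{0j}|\le b_1$ for $j\le q<d$, where $0<b_0<b_1$ are fixed. If*
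$$q\log^{1+\gamma}(d-q+2)=o\{(n-d)^\gamma\},$$
*then the conclusions of Theorem 3 hold for a suitable $\lambda_2$. Under D2, or D1 with normal errors, this condition is also necessary for the oracle properties.*

Under D1 with $\gamma=1$, it therefore suffices that $q\log^2d=o(n)$. With $\gamma>1$, no further condition on $q$ is needed. Under D2 with $\gamma>1$, one may take $q\sim n/2$ and $n-d\asymp n^a$ for any $a\in(1/\gamma,1)$.

### 3.3 Asymptotic Results for $d$ Beyond the Sample Size

**D3.** The $x_i$ are i.i.d. and centered, with $\lambda_{\min}(R)\ge c_1>0$. The variables $h'x_i$, $\|h\|=1$, are uniformly sub-Gaussian. The errors are sub-exponential.

Fix $0<b_0<b_1$. For a set $S$ of size $q\ge1$, let $\mathcal B_S$ consist of the vectors with support $S$ whose nonzero entries have modulus in $[b_0,b_1]$. Define
$$\mathcal E_S=\{\lambda_{\min}(X_{Sc}'X_{Sc})\ge c_1n/4\},\qquad \mathcal V_S=E\big[\operatorname{tr}\{(X_{Sc}'X_{Sc})^{-1}\};\mathcal E_S\big],$$
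where $E[\,\cdot\,;\mathcal E]$ denotes expectation restricted to $\mathcal E$.

**Theorem 5.** *Assume D3. There is $c_0\in(0,1/2]$, depending only on the constants in the assumptions, with the following property. If $q\log(ed/q)\le c_0n$ and $N=n-q-1$, then uniformly over $|S|=q$, $\beta_0\in\mathcal B_S$ and $f_0\in\mathcal F(L)$:*

1. $P(\hat S=S)\to1$, $\|\hat f_{PSR}-f_0\|_n=O_P(n^{-m/(2m+1)})$ *and* $J_{\hat f_{PSR}}=O_P(1)$;
2. $E\|\hat\beta_{PSR}-\beta_0\|^2\le[\sigma^2+\{1+o(1)\}\mathcal R_N^*]\,\mathcal V_S$.

*If the errors are normal, then even for estimators that know $S$,*
$$\inf_{\hat\beta}\ \sup_{\beta_0\in\mathcal B_S,\ f_0\in\mathcal F(L)}E\|\hat\beta-\beta_0\|^2=[\sigma^2+\{1+o(1)\}\mathcal R_N^*]\,\mathcal V_S.$$
*For Gaussian covariates, $\mathcal V_S$ may be replaced by $\operatorname{tr}(R_{SS}^{-1})/(n-q-2)$.*

Thus model selection has no cost at either the first or the second order.

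## 4. Computation and Tuning

### 4.1 Algorithm

PSA is computed by the LASSO reformulation in Cheng et al. (2015). The Pinsker fit takes three steps.

*Step 1.* Solve the monotone equation (6). Only $O(N^{1/(2m+1)})$ weights are positive.

*Step 2.* Regress $y$ and the corresponding $\phi_k$ on $(\mathbf 1,Z)$. On $\Omega$, set $\hat\theta=U\Phi'My/N$, where
$$U=A^{1/2}(I+A^{1/2}\Xi A^{1/2})^{-1}A^{1/2}.$$
Otherwise set $\hat\theta=0$.

*Step 3.* Regress $y-\Phi\hat\theta$ on $(\mathbf 1,Z)$.

PSR requires one LASSO fit in addition.

### 4.2 Parameter Tuning

The rate (3) was obtained with $\lambda_1\asymp q\,n^{-2m/(2m+1)}$. Theorem 3 shows that the factor $q$ can be dropped. For example, take $m=2$, $\gamma=1$, $d\asymp n^{0.95}$ and $q\asymp n^{0.9}$ in Corollary 1. Then $\lambda_1\asymp n^{-0.8}$ and $\lambda_2\asymp n^{-0.975}$ give the oracle properties and the nonparametric rate $n^{-0.4}$.

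## 5. Discussion

In model (1), the nonparametric rate is unaffected even when a fixed fraction of the degrees of freedom is spent on linear covariates. The unknown function in turn affects the linear coefficients only through the second-order term in Theorem 2.

Our arguments use exchangeability and do not cover covariates whose distribution varies with $t$. The Pinsker weights depend on $m$, $L$ and $\sigma$, and PSR also uses $b_0$, $b_1$ and the design constants. An adaptive version, in the spirit of Golubev and Härdle (2002), is not attempted here. Under D1, we have proved necessity only for normal errors.

## 6. Proofs

The letters $c,C$ denote positive constants that depend only on the fixed quantities in the assumptions. Put
$$K=N^{1/(2m+1)},\qquad T=\operatorname{diag}(T_k),\quad T_k=(1+K^{-2m}\rho_k)^{-1/2}.$$
Note that $K^{-2m}=K/N$ and $K\le N^{1/3}$.

*Spline facts.* The knot spacings are of exact order $1/n$. For such knots, Utreras (1983, 1988) shows that
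$$ck^{2m}\le\rho_k\le Ck^{2m}\quad(m\le k<n),\qquad \int_0^1 h^2\le C(\|h\|_n^2+n^{-2m}J_h^2)\quad(h\in W_m).\tag{13}$$
The Sobolev inequality on intervals of length $1/K$ gives $\|h\|_\infty^2\le CK(\int h^2+K^{-2m}J_h^2)$. Apply this to $h=\sum_kx_kT_k\phi_k$ and maximize over unit vectors $x$. Averaging the result over the knots gives the second bound in
$$\sup_t\sum_kT_k^2\phi_k(t)^2\le CK,\qquad \operatorname{tr}T^2\le CK.\tag{14}$$
For fixed $x>0$, (13) shows that the left side of the equation in (6), evaluated at $(xK)^{-2m}$, is eventually between $cx^{2m+1}$ and $Cx^{2m+1}$. Hence $\lambda_*\asymp K^{-2m}$ and $\mathcal R_N^*\asymp K/N$.

*Random permutations.* In Lemmas 1 and 2 and Theorems 1 and 2, we condition on the unordered rows of $Z$. Then $Z$ is a uniform random row permutation of a fixed matrix. All bounds are uniform in that matrix and can be integrated afterwards.

For a function $Y$ of the permutation, let $Y^{ij}$ be its value after rows $i$ and $j$ are exchanged. The random transposition walk has spectral gap $2/n$ (Diaconis and Shahshahani, 1981), that is,
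$$\operatorname{Var}Y\le\frac1{4n}\sum_{i,j}E(Y-Y^{ij})^2=\frac1{2n}\sum_{i,j}E(Y-Y^{ij})_+^2.\tag{15}$$
We use the standard moment iteration for such inequalities (Aida and Stroock, 1994). Suppose that
$$Y\ge0,\qquad EY^2\le\kappa^2,\qquad n^{-1}\sum_{i,j}(Y-Y^{ij})_+^2\le\kappa^2+\kappa Y.\tag{16}$$
Then $\|Y\|_{L_r}\le C_r\kappa$ for every $r<\infty$. To see this, scale to $\kappa=1$. By (15) and Young's inequality,
$$EY^{2r}\le(EY^r)^2+r^2E(Y^{2r-2}+Y^{2r-1})\le(EY^r)^2+\tfrac12EY^{2r}+C_r.$$
Now induct over $r=2,4,8,\dots$.

### Important Lemmas

**Lemma 1.** *Let $a$ be a uniform random permutation of a fixed unit vector orthogonal to $\mathbf 1$. Put $\xi=\Phi'a$, $H=\|T\xi\|$ and $F=\|T\Xi T\|$. Then $E\Sigma=E\xi\xi'=\frac n{n-1}I$. For every nonrandom vector $b$ and every $r<\infty$,*
$$E\|T\Xi b\|^2\le CK\|b\|^2/N,\qquad \|F\|_{L_r}\le C_rK/\sqrt N,\qquad \|H\|_{L_r}\le C_r\sqrt K.$$

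*Proof.* By symmetry, $EM$ and $Eaa'$ are multiples of $I-\mathbf 1\mathbf 1'/n$. Their traces are $N$ and $1$, which gives the means.

Let $g,h$ be fixed vectors orthogonal to $\mathbf 1$, and let $\tau$ be the difference of the $i$th and $j$th coordinate vectors. Since $M^{ij}=(I-\tau\tau')M(I-\tau\tau')$,
$$g'M^{ij}h-g'Mh=-(\tau'g)(\tau'Mh)-(\tau'h)(\tau'Mg)+(\tau'g)(\tau'h)\tau'M\tau.\tag{17}$$
We have $(\tau'M\tau)^2\le4(M_{ii}+M_{jj})$ and $EM_{ii}^2\le EM_{ii}=N/n$.

The entries $M_{il}$, $l\ne i$, are exchangeable. Since $\sum_lM_{il}^2=M_{ii}$, their common second moment $m_2$ is at most $N/\{n(n-1)\}$. Their mixed moment $m_{11}$ satisfies $|m_{11}|\le m_2$, and
$$E\Big(\sum_{l\ne i}M_{il}h_l\Big)^2=(m_2-m_{11})\sum_{l\ne i}h_l^2+m_{11}h_i^2\le2m_2\|h\|^2.$$
Thus $E(Mh)_i^2\le C(N/n)(h_i^2+\|h\|_n^2)$. Insert these bounds in (15) and (17), and use $E(g'Mh/N)=g'h/(n-1)$. This gives
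$$E(g'Mh/N-g'h/n)^2\le CN^{-1}(\|gh\|_n^2+\|g\|_n^2\|h\|_n^2),$$
where $gh$ is the entrywise product. Take $g=\phi_k$ and $h=\Phi b$, multiply by $T_k^2$ and sum over $k$. By (14), this proves the bound for $T\Xi b$. Applying that bound to the columns of $T$ controls the Frobenius norm of $T\Xi T$, so $EF^2\le CK^2/N$.

For a given permutation, choose a unit vector $x$ with $F=|x'T\Xi Tx|$, and put $g=\Phi Tx$. Then $\|g\|_\infty^2\le CK$ and $\|Mg\|^2\le N(1+F)$. Also $(F-F^{ij})_+\le|g'M^{ij}g-g'Mg|/N$. By (17),
$$\frac1n\sum_{i,j}(F-F^{ij})_+^2\le\frac{C(K\|Mg\|^2+K^2N)}{N^2}\le\frac{C(K^2+KF)}N.$$
So $F$ satisfies (16) with $\kappa=CK/\sqrt N$.

Finally, (14) gives $EH^2\le CK$ and $|H-H^{ij}|\le C\sqrt K|a_i-a_j|$. Since $n^{-1}\sum_{i,j}(a_i-a_j)^2=2$, the variable $H$ satisfies (16) with $\kappa=C\sqrt K$. ∎

The next lemma allows oversmoothing. This is needed for the initial estimate $\tilde\beta$ when $d/n\to1$.

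**Lemma 2.** *Let $\lambda\ge cK^{-2m}$, $0\le\alpha_k\le(1+\lambda\rho_k)^{-1}$ and $b=(I-A)\theta$. Then $P(\Omega^c)=O(N^{-r})$ for every $r$. On $\Omega$,*
$$\hat\theta-\theta=-b+\zeta_1+\zeta_2,\qquad \zeta_1=U\Xi b,\quad \zeta_2=U\Phi'M\epsilon/N.\tag{18}$$
*On the same event, $\|T^{-1}\zeta_1\|\le C\|T\Xi b\|$, and $\operatorname{Cov}(\zeta_2\mid Z)=\sigma^2N^{-1}(A^2+TDT)$ for a matrix $D$ with $\|D\|\le CF$. Moreover,*
$$E\big[\|T^{-1}(\zeta_1+\zeta_2)\|^2;\Omega\big]\le CK/N.\tag{19}$$

*Proof.* Since $A\preceq CT^2$, the matrix $\Xi_A=A^{1/2}\Xi A^{1/2}$ has norm at most $CF$. Lemma 1 and $K/\sqrt N\le N^{-1/6}$ give the bound on $P(\Omega^c)$.

Minimize (5) over $(\mu,\beta)$ and substitute $\vartheta=A^{1/2}x$. The criterion becomes $\|M(y-\Phi A^{1/2}x)\|^2/N+x'(I-A)x$. Hence, on $\Omega$,
$$\hat\theta=U\Phi'My/N=U\Sigma\theta+\zeta_2.$$
The identity $U(I+\Xi A)=A$ gives $U\Sigma=A+U\Xi(I-A)$, which proves (18).

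On $\Omega$, the matrix $V=(I+\Xi_A)^{-1}$ satisfies $\|V\|\le2$ and $\|V-I\|\le2\|\Xi_A\|$. This gives the bound on $\zeta_1$. It also gives the covariance formula, because
$$\operatorname{Cov}(\zeta_2\mid Z)=\sigma^2N^{-1}A^{1/2}V(A+\Xi_A)VA^{1/2}.$$
As $A+\Xi_A=A^{1/2}\Sigma A^{1/2}\succeq0$, we further have $E(\|T^{-1}\zeta_2\|^2\mid Z)\le C\operatorname{tr}(A\Sigma)/N$. Lemma 1, (14) and $\|b\|\le L$ now prove (19). ∎

### Proof of Theorem 1

By (7), $(1-\alpha_k)^2\le1\wedge\lambda\rho_k$. Therefore
$$\|b\|^2\le\|T^{-1}b\|^2\le(\lambda+K^{-2m})L^2\le CK/N.\tag{20}$$
Together with (14), this gives $\mathcal R=O(K/N)$.

Let $a=Z_c(Z_c'Z_c)^{-1}g/s_g$. This unit vector is permuted along with the rows of $Z$, and it satisfies $\mathbf 1'a=0$ and $Ma=0$. The normal equations give
$$g'(\hat\beta-\beta_0)/s_g=a'\epsilon-\xi'(\hat\theta-\theta).\tag{21}$$
Given $Z$, the vector $\hat\theta$ is affine in $M\epsilon$, which is uncorrelated with $a'\epsilon$. So the left side of (8) equals $\sigma^2+E\{\xi'(\hat\theta-\theta)\}^2$.

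On $\Omega^c$, we have $|\xi'(\hat\theta-\theta)|=|\xi'\theta|\le LH$. Also $|\xi'b|+\|A\xi\|\le CH$ everywhere. By Lemmas 1 and 2, $E[H^2;\Omega^c]=o(K/N)$. We may therefore include or omit $\Omega^c$ in the second moments of these quantities.

On $\Omega$, Lemma 2 gives
$$E[\{\xi'(\hat\theta-\theta)\}^2\mid Z]=(\xi'b-\xi'\zeta_1)^2+\sigma^2N^{-1}\{\|A\xi\|^2+O(FH^2)\}.$$
By Lemma 1,
$$E(\xi'b)^2=\tfrac n{n-1}\|b\|^2,\qquad E\|A\xi\|^2=\tfrac n{n-1}\sum_k\alpha_k^2,\qquad E(FH^2)\le CK^2/\sqrt N=o(K).$$
For the remaining term, use $\|T\Xi b\|\le F\|T^{-1}b\|$ and Hölder's inequality:
$$E[(\xi'\zeta_1)^2;\Omega]\le C\|T^{-1}b\|\,E(H^2F\|T\Xi b\|)\le C\frac{K^{5/2}}N\|T^{-1}b\|^2=o(K/N).$$
The cross term is $o(K/N)$ by the Cauchy–Schwarz inequality. This proves (8).

Similarly, on $\Omega$,
$$E(\|\hat\theta-\theta\|^2\mid Z)=\|b-\zeta_1\|^2+\sigma^2N^{-1}\{\operatorname{tr}A^2+O(FK)\},$$
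and $E[\|\zeta_1\|^2;\Omega]\le CK\|b\|^2/N$. This proves the first part of (9). For the second, $J_{\hat f}\le L+K^m\|T^{-1}(\hat\theta-\theta)\|$ on $\Omega$, and $J_{\hat f}=0$ otherwise. Apply (19) and (20). ∎

### Proof of Theorem 2

Take $\alpha_k=\alpha_k^*$. Equation (6) gives $\lambda_*L^2=\sigma^2N^{-1}\sum_k\alpha_k(1-\alpha_k)$. Hence
$$\mathcal R\le\lambda_*L^2+\sigma^2N^{-1}\sum_k\alpha_k^2=\mathcal R_N^*,$$
and Theorem 1 gives the upper bound.

For the lower bound we use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $y\sim N(\mathsf X\omega,\sigma^2I)$, and let $\omega$ have a prior density $\pi$ with $\sqrt\pi$ continuously differentiable and compactly supported. Put $\mathcal I=4\int\nabla\sqrt\pi\,(\nabla\sqrt\pi)'$. Then every estimator of $h'\omega$ has Bayes risk at least $h'(\sigma^{-2}\mathsf X'\mathsf X+\mathcal I)^{-1}h$.

*The prior.* Fix $\eta\in(0,1)$. Set $\theta_k=0$ outside $\mathcal K=\{k\ge m:\alpha_k>0\}$. For the rest of this proof, restrict $A$, $\Sigma$ and $\xi$ to $\mathcal K$. Put
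$$\Lambda_k=(1-\eta)\frac{\sigma^2}N\frac{\alpha_k}{1-\alpha_k},\qquad Q(z)^2=\sum_{k\in\mathcal K}(1+\rho_k)\Lambda_kz_k^2.$$
By (6) and (13),
$$\sum_{\mathcal K}\rho_k\Lambda_k=(1-\eta)L^2,\qquad \sum_{\mathcal K}\Lambda_k\le CK^{m+1}/N\to0,\qquad \max_{\mathcal K}\rho_k\Lambda_k\le\frac{\sigma^2}{N\lambda_*}\to0.$$
Thus the Lipschitz constant of $Q$ tends to zero. Under the standard normal density $\varphi$, Chebyshev's inequality gives $Q^2\to(1-\eta)L^2$ in probability.

Choose a fixed smooth function $\chi$ with values in $[0,1]$, equal to one on $[0,L\sqrt{1-\eta/2}]$ and to zero on $[L,\infty)$. Let $z$ have density proportional to $\chi(Q)^2\varphi$, and put $\theta_k=\Lambda_k^{1/2}z_k$. Every resulting function lies in $\mathcal F(L)$, whatever its intercept.

The normalizing constant tends to one. For a unit vector $x$,
$$2\,\partial_x\{\chi(Q)\sqrt\varphi\}=\{2\chi'(Q)\partial_xQ-\chi(Q)x'z\}\sqrt\varphi,$$
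whose $L_2$ norm is at most $1+o(1)$, uniformly in $x$. So the prior information for $\theta$ is at most $\varkappa N\sigma^{-2}(A^{-1}-I)$, where $1\le\varkappa\to(1-\eta)^{-1}$.

*The bound.* Give the intercept and the coordinates of $\beta_0$ independent smooth priors whose information decreases to zero. Apply the van Trees inequality given $Z$, and pass to the limit by monotone convergence. Block inversion bounds the conditional Bayes risk for $g'\beta_0$ from below by $g'\mathsf Cg$, where the matrix $\mathsf C$ is defined by
$$g'\mathsf Cg=s_g^2(\sigma^2+\xi'\Theta^{-1}\xi),\qquad \Theta=N\sigma^{-2}\{\Sigma+\varkappa(A^{-1}-I)\}.\tag{22}$$
Since $\Sigma\preceq I+CFA^{-1}$, we have $\Theta\preceq N\sigma^{-2}(\varkappa+CF)A^{-1}$. It follows that
$$\xi'\Theta^{-1}\xi\ge\sigma^2N^{-1}(\varkappa^{-1}-CF)\,\xi'A\xi.$$
Lemma 1 gives $E\xi'A\xi\ge\sum_{k\ge m}\alpha_k$ and $E(F\xi'A\xi)\le CE(FH^2)=o(K)$. The indices $k<m$ contribute only $O(1/N)$ to $\mathcal R_N^*$, and $\Omega^c$ is negligible as before. Therefore
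$$E[g'\mathsf Cg/s_g^2;\Omega]\ge\sigma^2+\{1-\eta-o(1)\}\mathcal R_N^*.\tag{23}$$
The priors do not depend on $Z$, so this is a lower bound for the minimax risk. Let $\eta\downarrow0$. ∎

### Preparations for Theorems 3 and 4

Put $\Gamma=X'WX$ and $s_j^2=[(X_c'X_c)^{-1}]_{jj}$. With probability tending to one,
$$\|X\|^2\le Cn,\qquad \lambda_{\min}(X_{1c}'X_{1c})\ge cn,\qquad c\le(n-d)s_j^2\le C\quad(j\le d).\tag{24}$$
Under D1, this follows from $\|X_c'X_c/n-R\|=o_P(1)$. That in turn follows from $E\|\bar x\|^2\le Cd/n$ and the matrix Chernoff inequality (Tropp, 2012), since $\|x_i\|^2\le Cd$ and $d\log d=o(n)$.

Under D2, $X_c'X_c$ is Wishart with $n-1$ degrees of freedom. The first two bounds are the standard bounds for Gaussian singular values. The third follows from $(R^{-1})_{jj}/s_j^2\sim\chi^2_{n-d}$ and a union bound.

The event (24) is invariant under row permutations, so the preceding results apply on it. The oracle fit has $N=n-q-1\asymp n$ and satisfies Theorem 1. The initial fit has $N=n-d-1$ and $\lambda=n\lambda_1/N\ge cK/N$, so it satisfies Lemma 2. Under D1 it also satisfies Theorem 1. We work on (24) and on the events $\Omega$ of both fits.

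For either fit, $\Omega$ implies $\Sigma+A^{-1}-I\succeq I/2$. Let
$$\mathcal Q=\|Zx-\mu\mathbf 1-\Phi\vartheta\|^2+N\vartheta'(A^{-1}-I)\vartheta.$$
Projecting the residual by $M$ gives $\mathcal Q\ge N\|\vartheta\|^2/2$. Hence $\|Z_cx\|^2\le2\mathcal Q+2n\|\vartheta\|^2\le6n\mathcal Q/N$. The minimum of $\mathcal Q$ over $(\mu,\vartheta)$ is $x'Z'WZx$. Consequently,
$$\Gamma\succ0,\qquad \|\Gamma\|\le Cn,\qquad \lambda_{\min}(\Gamma_{11})\ge cn.\tag{25}$$
In particular, (4) has a unique minimizer.

Write $\tilde e$ and $e^o$ for the vector $\Phi(\hat\theta-\theta)$ in the initial and oracle fits, respectively.

**Lemma 3.** *Let $a_1,\dots,a_r$, $r\le d$, be unit vectors of the form $X_ch_j$, where $h_j$ is a function of $X_c'X_c$. Let $e$ be $\tilde e$ or $e^o$, and put $\eta_j=|a_j'(\epsilon-e)|$. Then, for nonrandom $\pi_j\ge0$,*
$$\max_j\eta_j=O_P\big(\sqrt{\log(r+1)}\big),\qquad \sum_j\pi_j\eta_j^{2\gamma}=O_P\Big(\sum_j\pi_j\Big).$$
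*Also $\max_j\|a_j\|_\infty=o_P(1)$. Under D1, $\max_j|a_j'e|=o_P(1)$.*

*Proof.* Put $H_j=\|T\Phi'a_j\|$, with $T$ and $K$ taken from the fit in question.

Under D1, the eighth moment bound in Lemma 1 gives $\max_jH_j=O_P(n^{1/8}K^{1/2})$. By (19) and (20),
$$\max_j|a_j'e|=O_P(n^{1/8}K/\sqrt N)=O_P(n^{1/8-1/6})=o_P(1).$$
With probability tending to one, the leverages of $X_c$ are at most $Cd/n$, and so $\|a_j\|_\infty^2\le Cd/n$. Bernstein's inequality gives
$$P(|a_j'\epsilon|>x\mid X)\le2\exp\{-c\min(x^2,x/\|a_j\|_\infty)\}.$$
Since $d\log d=o(n)$, a union bound proves the first claim. The same tail bound gives bounded conditional moments, which proves the second.

Under D2, the law of $X$ is invariant under rotations of $\mathbb R^n$ that fix $\mathbf 1$. Each $a_j$ is therefore uniform on the unit sphere of $\mathbf 1^\perp$, and it is independent of $\epsilon$. For every fixed $h$,
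$$P(|a_j'h|>x\|h\|_n)\le2e^{-x^2/4}.$$
This proves the claim about $\|a_j\|_\infty$. By (18) and (19),
$$\eta_j\le|a_j'(\epsilon+\Phi b)|+O_P(1)H_j/\sqrt K,$$
with the same $O_P(1)$ factor for all $j$. Given $\epsilon$, the first term is sub-Gaussian with scale $C\|\epsilon+\Phi b\|_n=O_P(1)$. The ratio $H_j^2/\operatorname{tr}T^2$ is a convex combination of the variables $(a_j'\phi_k)^2$. By Jensen's inequality, $H_j/\sqrt K$ is sub-Gaussian with bounded scale. Both claims follow. ∎

For nonrandom $g\ne0$, we have $(n-q)s_g^2/g'R_{11}^{-1}g\to1$ in probability for the oracle fit. This follows from convergence of the Gram matrix under D1 and from the Wishart law under D2. In (21), the second term is $o_P(1)$ by the proof of Theorem 1. The first obeys Lindeberg's theorem given $X$, since $\|a\|_\infty=o_P(1)$. Thus
$$\sqrt{n-q}\;g'(\beta^o-\beta_1)\big/\|R_{11}^{-1/2}g\|\xrightarrow{d}N(0,\sigma^2).\tag{26}$$

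Let $M_1$ be the projection $M$ for $Z=X_1$. The oracle residual is $W(y-X_1\beta^o)=M_1(\epsilon-e^o)$. Put $z=X_2'M_1(\epsilon-e^o)$, with coordinates indexed by $j>q$. By (21), each $(\tilde\beta_j-\beta_{0j})/s_j$ has the form $a_j'(\epsilon-\tilde e)$. The normalized columns of $M_1X_2$ also have the form required in Lemma 3. Hence
$$\|z\|_\infty=O_P(\sqrt{n\ell}),\qquad \max_{j>q}|\tilde\beta_j|=O_P\big(\sqrt{\ell/(n-d)}\big).\tag{27}$$

Finally, put $\nu=n\lambda_2/2$. Consider a vector with support $\{1,\dots,q\}$ and nonzero part $\beta^o-\Delta$. By the Karush–Kuhn–Tucker conditions, it minimizes (4) if and only if
$$\Delta=\nu\Gamma_{11}^{-1}v,\qquad |\tilde\beta_j|^\gamma\,|z_j+(\Gamma_{21}\Delta)_j|\le\nu\quad(j>q),\tag{28}$$
where $v_j=w_j\operatorname{sgn}(\beta_j^o-\Delta_j)$ for $j\le q$.

### Proof of Theorem 3

Condition (11) implies $B_n=o\{(n-d)^\gamma\}$, and hence $\sqrt n\min_{j\le q}|\beta_{0j}|\to\infty$. Apply Lemma 3 with $\pi_j=|\beta_{0j}|^{-2\gamma}$. This gives
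$$\sum_{j\le q}|\tilde\beta_j/\beta_{0j}-1|^{2\gamma}=O_P\{B_n/(n-d)^\gamma\},$$
and the same bound holds for $\beta^o$. Therefore
$$\max_{j\le q}\big(|\tilde\beta_j/\beta_{0j}-1|+|\beta_j^o/\beta_{0j}-1|\big)=o_P(1).\tag{29}$$

Define $v_j=w_j\operatorname{sgn}(\beta_{0j})$ and $\Delta=\nu\Gamma_{11}^{-1}v$. By (25) and (29),
$$\|\Delta\|=O_P(\lambda_2\sqrt{B_n})=o_P(n^{-1/2}).$$
So $\beta^o-\Delta$ has the signs of $\beta_1$ with probability tending to one. Moreover, $\|\Gamma_{21}\Delta\|=o_P(\sqrt n)$. By (27) and (11),
$$\max_{j>q}|\tilde\beta_j|^\gamma\,|z_j+(\Gamma_{21}\Delta)_j|=O_P\big\{\sqrt n\,\ell^{(1+\gamma)/2}(n-d)^{-\gamma/2}\big\}=o_P(\nu).$$
Thus (28) holds with probability tending to one. On that event, $\hat\beta_{PSA,1}=\beta^o-\Delta$ and $\hat\beta_{PSA,2}=0$. Part 3 follows from (26) and the Cramér–Wold device.

The difference $h=\hat f_{PSA}-f^o$ is the smoothing spline fitted to $X_1\Delta$. Its normal equation gives
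$$\|h\|^2+n\lambda_1J_h^2=h'X_1\Delta\le\|X_1\Delta\|^2=o_P(1).$$
This proves part 4, and also $J_h=o_P(1)$.

It remains to prove parts 1 and 2 for the oracle fit. Sum (8) over coordinates, conditionally on the unordered rows. The conditional risk of $\beta^o$ is at most $C\operatorname{tr}\{(X_{1c}'X_{1c})^{-1}\}\le Cq/n$. Next let $g$ be the average row of $X_1$. Then $s_g^2\le C/n$ by (24), so the last term in (10) is $O_P(1/n)$. Now apply (9). ∎

### Proof of Theorem 4

We need one more lemma.

**Lemma 4.** *Let $V_1,V_2\in\mathbb R^r$ be centered and jointly Gaussian, each with covariance eigenvalues in $[c,C]$. There is $c'>0$, depending only on $c$ and $C$, such that*
$$P\Big\{\max_j\big(|V_{1j}|\wedge|V_{2j}|\big)\ge c'\sqrt{\log(r+2)}\Big\}\ge1/2.$$

*Proof.* Put $x=c'\sqrt{\log(r+2)}$, $\psi(t)=(|t|-x)_+\wedge1$ and $Y=\sum_j\psi(V_{1j})\psi(V_{2j})$. By Šidák (1967), the events $\{|V_{1j}|\le x+1\}$ and $\{|V_{2j}|\le x+1\}$ are nonnegatively correlated. So are their complements. Gaussian tail bounds then give $EY\ge r^{3/4}$ for small $c'$ and large $r$.

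The function $Y$ is $\sqrt{2r}$-Lipschitz in $(V_1,V_2)$, and the joint covariance has norm at most $2C$. The Gaussian Poincaré inequality gives $\operatorname{Var}Y\le4Cr$. Thus $P(Y=0)\le4Cr^{-1/2}$, which settles all large $r$. For the finitely many remaining $r$, use $j=1$ and decrease $c'$. ∎

The signal condition of the theorem and the first bound in Lemma 3 give (29). By sparsity, (28) holds with probability tending to one, where now $\Delta=\beta^o-\hat\beta_{PSA,1}$.

*Step 1: normality forces $n\lambda_2^2B_n\to0$ in probability.* Put $v_j^*=w_j\operatorname{sgn}(\beta_j^o)$ and $v_j^0=|\beta_{0j}|^{-\gamma}\operatorname{sgn}(\beta_{0j})$. By (29), $\|v^*-v^0\|=o_P(\sqrt{B_n})$. Also $\|v\|=\|v^*\|$. Since the sign function is monotone, $(v^*-v)'\Delta\ge0$. By (25), with probability tending to one,
$$v^{0\prime}\Delta\ge\nu v'\Gamma_{11}^{-1}v-\|v^*-v^0\|\|\Delta\|\ge c\lambda_2B_n.$$

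Take $g=v^0/\|R_{11}^{-1/2}v^0\|$, and put
$$Y_n=\sqrt{n-q}\,g'(\beta^o-\beta_1),\qquad D_n=\sqrt{n-q}\,g'\Delta.$$
Then $D_n\ge c\sqrt{nB_n}\,\lambda_2\ge0$ with probability tending to one. By (26) and property (b), both $Y_n$ and $Y_n-D_n$ converge in law to $N(0,\sigma^2)$. Therefore $E\{\arctan Y_n-\arctan(Y_n-D_n)\}\to0$. Since $Y_n$ is tight and $\arctan$ is bounded and strictly increasing, $D_n\to0$ in probability. This proves the claim. It also gives $\|\Gamma_{21}\Delta\|=o_P(\sqrt n)$.

*Step 2: with probability bounded away from zero, some $j>q$ satisfies*
$$|z_j|\ge c\sqrt{n\ell}\quad\text{and}\quad|\tilde\beta_j|\ge c\sqrt{\ell/(n-d)}.\tag{30}$$

Suppose first that D1 holds with normal errors. Write $\tilde\beta_{(2)}=(\tilde\beta_j)_{j>q}$. By Lemma 3, up to errors that are $o_P(1)$ in the maximum norm,
$$z/\sqrt n=X_2'M_1\epsilon/\sqrt n,\qquad \sqrt n\,\tilde\beta_{(2)}=\sqrt n\,(X_2'M_1X_2)^{-1}X_2'M_1\epsilon.$$
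The matrix $X_2'M_1X_2/n$ is a Schur complement of $X_c'X_c/n$. Its eigenvalues therefore lie in $[c,C]$ with probability tending to one. Lemma 4, applied given $X$, proves (30).

Now suppose that D2 holds, and put $r=d-q$. Write $X_2=X_1R_{11}^{-1}R_{12}+Y\Psi^{1/2}$, where $\Psi=R_{22}-R_{21}R_{11}^{-1}R_{12}$ has eigenvalues in $[c_1,c_2]$. Here $Y$ is a standard Gaussian matrix independent of $(X_1,y)$. With $W_1=W-WX_1\Gamma_{11}^{-1}X_1'W$, we have
$$z=\Psi^{1/2}\omega_1,\quad \tilde\beta_{(2)}=\Psi^{-1/2}\omega_2,\qquad \omega_1=Y'W_1y,\quad \omega_2=(Y'W_1Y)^{-1}\omega_1.$$
The law of $(\omega_1,\omega_2)$ is invariant under a common orthogonal transformation of $\mathbb R^r$. We bound the lengths first and then treat the directions.

Given $(X_1,y)$, the variable $\|\omega_1\|^2$ is distributed as $\|W_1y\|^2\chi_r^2$. Here $W_1y=M_1(\epsilon-e^o)$ and $\|e^o\|=o_P(\sqrt n)$. Since $M_1$ is a uniformly oriented projection of rank $n-q-1\asymp n$ in $\mathbf 1^\perp$, we get $\|W_1y\|^2/(n-q)\to\sigma^2$ in probability.

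For $j>q$, equations (18) and (21) give
$$\tilde\beta_j/s_j=a_j'\epsilon+a_j'\Phi b-a_j'\Phi(\zeta_1+\zeta_2).$$
On $\Omega$, the last term has mean absolute value at most $CK/\sqrt N\to0$, by Lemma 1 and (19). The middle term is a function of $X$. Given $X$, the Kolmogorov distance from the first term to $N(0,\sigma^2)$ is $o_P(1)$ by Lindeberg's theorem, and the law of this distance does not depend on $j$. Thus
$$\max_{j>q}P(|\tilde\beta_j|\le\delta s_j)\le C\delta+o(1).$$
By Markov's inequality, at least half of these $|\tilde\beta_j|$ exceed $\delta s_j$ with probability at least $1-2C\delta-o(1)$. For small $c$, the event
$$\|\omega_1\|^2\ge cnr,\qquad \|\omega_2\|^2\ge cr/(n-d)$$
therefore has probability at least $3/4$ for large $n$.

Condition on the lengths of $\omega_1,\omega_2$ and on the angle $\vartheta$ between them. By passing to subsequences, we may assume that $r$ is constant or that $r\to\infty$. If $r$ is constant, each direction is uniform on a fixed sphere, and (30) follows with $j=q+1$.

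If $r\to\infty$, generate the directions by Gram–Schmidt orthogonalization of independent standard Gaussian vectors $g_1,g_2$. The vectors $\sqrt r\,\omega_i/\|\omega_i\|$ then equal $g_1$ and $g_1\cos\vartheta+g_2\sin\vartheta$, up to linear combinations of $g_1,g_2$ with $o_P(1)$ coefficients, uniformly in $\vartheta$. Since $\|\Psi^{\pm1/2}g_i\|_\infty=O_P(\sqrt\ell)$, these corrections are negligible. Lemma 4, applied to $\Psi^{1/2}g_1$ and $\Psi^{-1/2}(g_1\cos\vartheta+g_2\sin\vartheta)$, proves (30).

*Conclusion.* Combine (28), (30) and $\|\Gamma_{21}\Delta\|=o_P(\sqrt n)$. With probability bounded away from zero, $n\lambda_2^2\ge c\,\ell^{1+\gamma}/(n-d)^\gamma$. Together with Step 1, this gives (12). ∎

### Proof of Theorem 5

*Selection.* This is the usual restricted eigenvalue argument of Bickel et al. (2009). Put $|h|_s=\|h\|+\|h\|_1/\sqrt s$. The unit ball of this norm lies in twice the convex hull of the $s$-sparse unit vectors, so its Gaussian width is at most $C\sqrt{s\log(ed/s)}\le C\sqrt{c_0n}$ (Vershynin, 2018, Section 10.3).

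We use the matrix deviation inequality (Vershynin, 2018, Section 9.1). For a matrix $\mathsf X$ with $n$ independent isotropic sub-Gaussian rows and a set $\mathcal T$, it states that
$$\sup_{h\in\mathcal T}\big|\|\mathsf Xh\|-\sqrt n\|h\|\big|\le C\{\operatorname{width}(\mathcal T)+x\operatorname{radius}(\mathcal T)\}$$
with probability at least $1-2e^{-x^2}$. Apply it to $XR^{-1/2}$ with $x=\sqrt{c_0n}$. Also, for $\omega$ independent of $X$, the vector $X'\omega/\|\omega\|$ is conditionally sub-Gaussian, and a net argument over the $s$-sparse unit vectors applies. With probability at least $1-Ce^{-c_0n}$, we obtain for all $h$
$$\|Xh\|_n\ge\sqrt{c_1}\|h\|-C\sqrt{c_0}\,|h|_s,\qquad |h'X'\omega|/n\le C\sqrt{c_0}\,\|\omega\|_n|h|_s.$$
The second bound is used for $\omega=\mathbf 1$ and $\omega=(f_0+\epsilon)_c$, and $C$ does not depend on $c_0$.

The errors have all moments, so $\|(f_0+\epsilon)_c\|_n\le L+2\sigma$ except with probability $O(n^{-4})$. For small $c_0$, we conclude that with probability $1-O(n^{-4})$,
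$$\|X_ch\|_n^2\ge c_1\|h\|^2/4\quad\text{whenever }|h|_s\le6\|h\|,\qquad 2|h'X_c'(f_0+\epsilon)|/n\le\eta_0|h|_s/2\quad\text{for all }h.$$
Since $q\le s$, the first property implies $\mathcal E_S$. That property fails with probability at most $Ce^{-c_0n}$.

For $h=\check\beta-\beta_0$, the definition of the LASSO gives
$$\|X_ch\|_n^2\le\frac{\eta_0}2|h|_s+\eta_0\Big(2\|h\|-\frac{\|h\|_1}{\sqrt s}\Big)=\frac{\eta_0}2\Big(5\|h\|-\frac{\|h\|_1}{\sqrt s}\Big).$$
Hence $|h|_s\le6\|h\|$, and then $\|h\|\le10\eta_0/c_1<b_0/2$. So $P(\hat S\ne S)=O(n^{-4})$.

*Upper bounds.* On $\{\hat S=S\}\cap\mathcal E_S$, PSR is the Pinsker fit based on $X_S$, apart from a truncation that cannot increase the loss. The event $\mathcal E_S$ depends only on the unordered rows. Condition on them and sum the upper bound of Theorem 2 over coordinates. This gives the bound in part 2 on that event.

Off the event, the loss is $O(n)$, so the contribution to the risk is $O(n^{-3})$. The trace in $\mathcal V_S$ is at least the reciprocal squared norm of any column of $X_S$, so $\mathcal V_S\ge c/n$. The contribution is therefore $o(\mathcal R_N^*\mathcal V_S)$.

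The claims about $\hat f_{PSR}$ follow from (8)–(10), since $N\asymp n$ and $\|\bar x_S\|=O_P(1)$.

*Lower bound.* Use the priors for $\theta$ and the intercept from the proof of Theorem 2. Give the coefficients in $S$ independent copies of a fixed smooth prior on $[b_0,b_1]$, with information $\iota<\infty$. This adds $\iota I$ to the Schur complement $\mathsf C^{-1}$. Given $X$, the Bayes risk is thus at least $\operatorname{tr}\{(\mathsf C^{-1}+\iota I)^{-1}\}$.

On $\Omega$, we have $\Theta\succeq NI/(2\sigma^2)$. Also $\|\xi\|^2\le n$. By (22), $\|\mathsf C\|\le C/n$ on $\Omega\cap\mathcal E_S$, and so
$$(\mathsf C^{-1}+\iota I)^{-1}\succeq(1-C/n)\mathsf C$$
on that event. Sum (23) over coordinates, conditionally on the unordered rows. The Bayes risk is at least
$$(1-C/n)\big[\sigma^2+\{1-\eta-o(1)\}\mathcal R_N^*\big]\mathcal V_S.$$
Since $1/n=o(\mathcal R_N^*)$ and $\eta$ is arbitrary, the lower bound follows.

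For Gaussian covariates, the $j$th diagonal entry of $(X_{Sc}'X_{Sc})^{-1}$ is distributed as $(R_{SS}^{-1})_{jj}/\chi^2_{n-q}$. Its mean is $(R_{SS}^{-1})_{jj}/(n-q-2)$, and its $L_2$ norm is of the same order. Since $P(\mathcal E_S^c)\le Ce^{-c_0n}$, the restriction to $\mathcal E_S$ changes this mean by an exponentially small relative amount. ∎

## LITERATURE CITED

Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Mathematical Research Letters* **1**, 75–86.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* **37**, 1705–1732.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* **34**, 277–301.

Cheng, G., Zhang, H. H. and Shang, Z. (2015). Sparse and efficient estimation for partial spline models with increasing dimension. *Annals of the Institute of Statistical Mathematics* **67**, 93–127. arXiv:1310.8633.

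Demmler, A. and Reinsch, C. (1975). Oscillation matrices with spline smoothing. *Numerische Mathematik* **24**, 375–382.

Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **57**, 159–179.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Golubev, G. and Härdle, W. (2000). Second order minimax estimation in partial linear models. *Mathematical Methods of Statistics* **9**, 160–175.

Golubev, G. and Härdle, W. (2002). On adaptive smoothing in partial linear models. *Mathematical Methods of Statistics* **11**, 98–117.

Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Annals of Statistics* **49**, 1514–1536.

Heckman, N. (1986). Spline smoothing in a partly linear model. *Journal of the Royal Statistical Society, Series B* **48**, 244–248.

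Linton, O. (1995). Second order approximation in the partially linear regression model. *Econometrica* **63**, 1079–1112.

Müller, P. and van de Geer, S. (2015). The partial linear model in high dimensions. *Scandinavian Journal of Statistics* **42**, 580–608.

Ni, X., Zhang, H. H. and Zhang, D. (2009). Automatic model selection for partially linear models. *Journal of Multivariate Analysis* **100**, 2100–2111.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission* **16**, 120–133.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* **62**, 626–633.

Speckman, P. (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. *Annals of Statistics* **13**, 970–983.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389–434.

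Utreras, F. (1983). Natural spline functions, their associated eigenvalue problem. *Numerische Mathematik* **42**, 107–117.

Utreras, F. (1988). Convergence rates for multivariate smoothing spline functions. *Journal of Approximation Theory* **52**, 1–27.

van de Geer, S., Bühlmann, P. and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). *Electronic Journal of Statistics* **5**, 688–749.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wahba, G. (1990). *Spline Models for Observational Data*. SIAM, Philadelphia.

Xie, H. and Huang, J. (2009). SCAD-penalized regression in high-dimensional partially linear models. *Annals of Statistics* **37**, 673–696.

Yu, Z., Levine, M. and Cheng, G. (2019). Minimax optimal estimation in partially linear additive models under high dimension. *Bernoulli* **25**, 1289–1325.

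Zhu, Y. (2017). Nonasymptotic analysis of semiparametric regression models with high-dimensional parametric coefficients. *Annals of Statistics* **45**, 2274–2298.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* **101**, 1418–1429.

Zou, H. and Zhang, H. H. (2009). On the adaptive elastic-net with a diverging number of parameters. *Annals of Statistics* **37**, 1733–1751.
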